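# Sharp limits on root-n biomarker combination based on the weighted Youden index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagnostic rules are often built by choosing the linear combination of biomarkers and the cutoff that maximize a weighted Youden index. Root-$n$ inference for these parameters has recently been proposed without a single-index model, although smoothness of order $\beta$ alone permits only the rate $n^{-\beta/(2\beta+1)}$. We determine how much of this gap is closed by one conditional independence. Consider a fixed number of bounded biomarkers and an index with a unique, quadratically curved maximum. Suppose that, within each disease group, two blocks of biomarkers used by the optimal rule are independent given the remaining $m$, with conditional densities of Hölder smoothness $\beta>1$. We prove that the minimax rate for each coefficient and for the cutoff is $n^{-1/2}$ if $m\le4\beta-1$, is $n^{-4\beta/(4\beta+m+1)}$ if $4\beta-1\le m\le4\beta+1$, and is $n^{-2\beta/(4\beta+1)}$ otherwise. The lower bound holds even in small neighbourhoods of logistic models. When the blocks and $\beta$ are known, it is attained by an estimator that recombines measurements from different patients. In smooth graphical models with a known graph, root-$n$ estimation is locally possible at some finite smoothness if and only if the biomarkers in the optimal rule do not form a clique.

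## 1 Introduction

A single biomarker rarely separates diseased from healthy patients, so clinicians often combine several into a linear score and compare it with a cutoff. The weighted Youden index is a natural criterion for this task, since it determines the score and the cutoff together and lets sensitivity and specificity carry different weights. The precision with which its maximizer can be estimated governs both the width of confidence intervals and the size of the coefficients that selection can detect.

Existing theory falls into two groups. The first models the relation between the diseased and healthy populations. Under a single-index model, the combination can be estimated at the root-$n$ rate by maximizing the area under the ROC curve (Ma and Huang, 2007), and the cutoff can be fitted afterwards (Sun et al., 2024). Parametric and semiparametric models also support inference at the optimal cutoff (de Paula et al., 2026; Liu et al., 2026).

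The second group leaves this relation unspecified. Empirical maximizers then converge at the cube-root rate (Kim and Pollard, 1990). With smoothness of order $\beta$, smoothing improves the rate to $n^{-\beta/(2\beta+1)}$, which is optimal (Horowitz, 1992, 1993). Feng et al. (2022) extended these upper and lower bounds to sparse high-dimensional thresholds, including the covariate-adjusted Youden index. Feng et al. (2021) developed tests at the corresponding nonstandard rate.

More recently, Sun et al. (2025) proposed a smoothed weighted Youden index with a SCAD penalty. They dispense with the single-index model and state root-$n$ consistency, asymptotic normality and sparsity (their Theorems 4–6). Their limiting covariance involves the bandwidth. A fixed bandwidth generally changes the target, and the results above rule out a uniform root-$n$ rate for the true target under smoothness alone. This raises the question of what further structure makes such conclusions attainable.

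We answer this question for conditional independence among the biomarkers, an assumption that imposes no link between the two populations. Our main result is the exact minimax rate when two blocks that enter the optimal rule are independent given $m$ other biomarkers. Under the conditions of Section 2, one such independence always improves on the rate of Horowitz. It restores the root-$n$ rate precisely when $m\le4\beta-1$. Beyond this threshold, no choice of kernel, penalty or algorithm gives a uniform root-$n$ rate.

The proofs build on several known ideas. Frees (1994) showed that the density of a sum of independent variables can be estimated at the root-$n$ rate; see also Schick and Wefelmeyer (2004) and Giné and Mason (2007). This is the mechanism behind the case $m=0$. The product form of our bias uses series projections as in Donald and Newey (1994) and twicing kernels as in Newey et al. (2004). Perturbing two functions with shared random signs is the lower-bound method of Robins et al. (2009), and the first change of regime resembles that for quadratic functionals (Bickel and Ritov, 1988). To our knowledge, the three-regime rate, the estimator that attains it for an arbitrary law of the conditioning biomarkers, and the clique criterion are new.

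Section 2 gives the model and the lower bound, and Section 3 constructs a matching estimator. Section 4 treats graphical models, Section 5 gives an example, and Section 6 discusses what remains open. The theorems are proved in the supplementary material at the end.

## 2 Preliminaries

### 2.1 Notations

Let $T\in[-1,1]^p$ be the biomarker vector, with $p\ge2$ fixed. Its law is $P_1$ in the diseased group and $P_0$ in the healthy group, and we write $P=(P_0,P_1)$. We observe independent i.i.d. samples of sizes $n_1$ and $n_0$, where $n=n_0+n_1$ and $n_d/n\to\rho_d\in(0,1)$.

Fix a weight $\pi\in(0,1)$. For $\theta=(\omega,c)$, the rule that declares disease when $\omega^\top T>c$ has weighted Youden index $2F(\theta)+2\pi-1$, where
$$
F(\theta)=(1-\pi)P_0(\omega^\top T\le c)-\pi P_1(\omega^\top T\le c).
$$
The target $\theta_0=(\omega_0,c_0)$ maximizes $F$ on $\Theta=\{\|\omega\|=1,\ |c|\le2\sqrt p\}$. For $\theta\in\Theta$, let $Q(\theta)$ be a $(p+1)\times p$ matrix whose orthonormal columns span the tangent space $\omega^\perp\times\mathbb R$.

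Fix $\beta>1$, and put $\ell=\lceil\beta\rceil-1$ and $\gamma=\min(\beta-1,1)$. The Hölder norm $\|\cdot\|_\beta$ is the largest of the supremum norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of the derivatives of order $\ell$.

### 2.2 Conditions

Partition $\{1,\dots,p\}$ into $A$, $B$ and $S$, with $A$ and $B$ nonempty and $|S|=m\ge0$. Write $U=T_A$, $V=T_B$ and $Z=T_S$. For $L,\kappa>0$, let $\mathcal P$ consist of the pairs satisfying the following conditions.

**(C1)** Under each $P_d$, the blocks $U$ and $V$ are independent given $Z$. Their conditional densities $a_d(u\mid z)$ and $b_d(v\mid z)$, extended by zero outside their cubes, have Hölder norms at most $L$ on $\mathbb R^{A}\times[-1,1]^m$ and $\mathbb R^{B}\times[-1,1]^m$.

**(C2)** $F(\theta_0)-F(\theta)\ge\kappa\|\theta-\theta_0\|^2$ for all $\theta\in\Theta$.

**(C3)** $\|\omega_{0,A}\|\ge\kappa$ and $\|\omega_{0,B}\|\ge\kappa$.

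The law of $Z$ is arbitrary, and the best diagnostic rule need not be linear. When $A$ and $B$ are singletons, the independence in (C1) concerns just one pair of biomarkers, and $m=p-2$.

Let $h_n$ be the solution of
$$
nh^{4\beta+1}\max(1,nh^m)=1, \tag{1}
$$
so that $h_n=\min\{n^{-1/(4\beta+1)},\,n^{-2/(4\beta+m+1)}\}$. Define
$$
r_n=\max(n^{-1/2},h_n^{2\beta})=
\begin{cases}
n^{-1/2}, & m\le4\beta-1,\\
n^{-4\beta/(4\beta+m+1)}, & 4\beta-1\le m\le4\beta+1,\\
n^{-2\beta/(4\beta+1)}, & m\ge4\beta+1.
\end{cases} \tag{2}
$$

### 2.3 The lower bound

Call $P^*\in\mathcal P$ *regular* if it has three properties.

- It satisfies (C1)–(C3) with a smaller $L$ and a larger $\kappa$.
- The densities $a_1^*$ and $b_1^*$ have bounded derivatives of all orders and are positive on the open cube.
- Under $P_1^*$, the block $Z$ has a density $q^*$ that is continuous and positive on its open cube. For $m=0$, set $q^*=1$.

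Let $\mathcal P_\varepsilon(P^*)$ contain those $P\in\mathcal P$ for which $P_0=P_0^*$ and
$$
dP_1/dP_1^*=\exp\{\phi_A(u,z)+\phi_B(v,z)\},\qquad \|\phi_A\|_\beta,\ \|\phi_B\|_\beta\le\varepsilon .
$$

**Theorem 1 [Lower bound].** *Let $P^*$ be regular, let $\varepsilon>0$, and let $\vartheta(P)$ be any one of $\omega_{01},\dots,\omega_{0p},c_0$. There is $\zeta>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\widehat\vartheta}\ \sup_{P\in\mathcal P_\varepsilon(P^*)}\mathbb P\{|\widehat\vartheta-\vartheta(P)|\ge\zeta r_n\}\ge\frac14,
$$
*where the infimum is over all estimators.*

The bound holds even if the healthy population and the law of $Z$ are known. It also covers coefficients that vanish at $P^*$. By (C2), every estimated linear rule loses at least a constant multiple of $r_n^2$ in weighted Youden index in the worst case.

## 3 The recombined weighted Youden index estimation

We now show that Theorem 1 is sharp. Ordinary smoothing estimates the gradient of $F$ from the few patients whose scores lie near the cutoff. Under (C1), the $U$ block of one patient can also be paired with the $V$ block of another patient with a similar value of $Z$. This produces many more scores near the cutoff.

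Fix $\theta$ and a group $d$. Put
$$
W_A=\omega_A^\top U+\omega_S^\top Z-c,\qquad W_B=-\omega_B^\top V,
$$
so that $\omega^\top T-c=W_A-W_B$. Each component of $(T,-1)$ is a product $w_A(U,Z)w_B(V)$ with one factor equal to one. For that component, let $\eta_A(\cdot,z)$ be the density of the signed measure $E_d\{w_A\mathbb I(W_A\in\cdot)\mid Z=z\}$, and define $\eta_B$ in the same way. The corresponding component of $g_d(\theta)=\nabla P_d(\omega^\top T>c)$ is
$$
E_d\,\mu(Z),\qquad \mu(z)=\int\eta_A(x,z)\eta_B(x,z)\,dx, \tag{3}
$$
and $\nabla F=\pi g_1-(1-\pi)g_0$.

Take $N$ patients from group $d$. Partition $[-1,1]^m$ into $O(h^{-m})$ cubes of side at most $h$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors $(s(Z_1),\dots,s(Z_N))$, where $s$ is a polynomial of degree at most $\ell$ on each cube. For $m=0$, these are the constant vectors.

Let $K_0$ be an even, bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\ell$. Put $K=2K_0-K_0*K_0$ and $K_h(x)=K(x/h)/h$. We estimate (3) by
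$$
\frac1N\sum_{i=1}^N\sum_{j=1}^N\Pi_{ij}\,w_A(U_i,Z_i)\,w_B(V_j)\,K_h(W_{A,i}-W_{B,j}). \tag{4}
$$
Collect these components in $\widehat g_d$, and let $\widehat g=\pi\widehat g_1-(1-\pi)\widehat g_0$. If $\Pi$ is replaced by the identity, $\widehat g$ becomes the gradient of an ordinary smoothed criterion.

**Algorithm 1.** Set $h=h_n$, $\tau=n^{-1/5}$ and $J=\lceil4/\gamma\rceil$.

1. Split each group into $J+2$ folds. Each of the first $J+1$ folds has $\lfloor n_d/\log n\rfloor$ patients, and the last has the rest.
2. On fold 1, maximize the empirical version of $F$ over $\Theta$. Call a maximizer $\widetilde\theta$, and put $Q=Q(\widetilde\theta)$.
3. On fold 2, form the $p\times p$ matrix $\widehat H$ whose $k$th column is $Q^\top\{\widehat g(\widetilde\theta+\tau Q_k)-\widehat g(\widetilde\theta)\}/\tau$, where $Q_k$ is the $k$th column of $Q$. If $\widehat H$ is singular, return $\widetilde\theta$.
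4. Start from $\theta^{(0)}=\widetilde\theta$. For $l=1,\dots,J$, compute on fold $l+2$
$$\theta^{(l)}=\theta^{(l-1)}-Q\widehat H^{-1}Q^\top\widehat g(\theta^{(l-1)}).$$
5. Return $\widehat\theta=\theta^{(J)}/\|\omega^{(J)}\|$.

### 3.1 Sampling properties and selection properties

The algorithm uses $\beta$ and the partition $(A,B,S)$. It does not use $L$, $\kappa$ or a density estimate for $Z$.

**Theorem 2 [Convergence rate].** *The estimator in Algorithm 1 satisfies*
$$
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\mathbb P(\|\widehat\theta-\theta_0\|>Mr_n)=0.
$$
*If $m\ge4\beta+1$, the same holds with $\Pi$ replaced by the identity.*

Thus $r_n$ is the minimax rate whenever $\mathcal P$ contains a regular pair, with no logarithmic factor at either change of regime. In the last regime of (2), the independence still improves the rate, but the estimator need not know which blocks are independent.

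For selection, let $\widehat\omega_j^{\rm SCAD}$ minimize $(x-\widehat\omega_j)^2/2+p_{\lambda_n}(|x|)$, where $p_\lambda$ is the SCAD penalty with shape parameter $a>2$. This minimizer is zero when $|\widehat\omega_j|\le\lambda_n$ and equals $\widehat\omega_j$ when $|\widehat\omega_j|>a\lambda_n$ (Fan and Li, 2001).

For the limit law, put $Q_0=Q(\theta_0)$ and
$$
\Gamma=Q_0\{Q_0^\top\nabla^2F(\theta_0)Q_0\}^{-1}Q_0^\top.
$$
Let $\varphi_{d,\theta}(T)$ be the vector with components
$$
w_A(U,Z)\eta_B(W_A,Z)+w_B(V)\eta_A(W_B,Z)-\mu(Z)-E_d\,\mu(Z). \tag{5}
$$

**Theorem 3 [Sparsity and asymptotic normality].** *Fix $P\in\mathcal P$.*

*(a) Suppose $\lambda_n\to0$ and $\lambda_n/r_n\to\infty$. With probability tending to one, $\widehat\omega^{\rm SCAD}$ has the same support as $\omega_0$ and agrees with $\widehat\omega$ on that support.*

*(b) If $m<4\beta-1$, then $\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\Gamma\Sigma\Gamma)$, where*
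$$
\Sigma=\frac{\pi^2}{\rho_1}\operatorname{Cov}_1(\varphi_{1,\theta_0})+\frac{(1-\pi)^2}{\rho_0}\operatorname{Cov}_0(\varphi_{0,\theta_0}).
$$

For $m<4\beta-1$, we therefore obtain sparsity and root-$n$ normality under the tuning conditions $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$ of Sun et al. (2025). The centre is the unsmoothed optimum, and the covariance contains no bandwidth.

## 4 Graphical models

Conditional independences are commonly summarized by a graph $\mathcal G$ on $\{1,\dots,p\}$. A clique is a set of pairwise adjacent vertices. Let $\varrho$ be infinitely differentiable on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere. Consider a reference pair with densities
$$
f_d^*(t)=\exp\Big\{\sum_{C\text{ a clique}}\phi_{d,C}^*(t_C)\Big\}\prod_{j=1}^p\varrho(t_j), \tag{6}
$$
where the potentials are infinitely differentiable on the closed cube. Assume that this pair satisfies (C2) with some positive constant. Denote its maximizer by $\theta^*$ and its optimal panel by $I=\{j:\omega_j^*\ne0\}$.

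Let $\mathcal N_\varepsilon$ contain the pairs with
$$
f_d\propto f_d^*\exp\Big\{\sum_C\phi_{d,C}(t_C)\Big\},\qquad \|\phi_{d,C}\|_\beta\le\varepsilon.
$$
We call a rate *attainable* if some estimator satisfies the conclusion of Theorem 2 on $\mathcal N_\varepsilon$ at that rate. We call it *minimax* if the conclusion of Theorem 1 also holds there for the Euclidean error in $\theta_0$.

**Theorem 4 [Clique criterion].** *Let $\mathcal G$ and $\beta>1$ be known. For every sufficiently small $\varepsilon>0$, the following statements hold.*

*(a) If $I$ is a clique, the minimax rate is $n^{-\beta/(2\beta+1)}$.*

*(b) If $I$ is not a clique, let $m\le p-2$ be the smallest number of vertices whose deletion leaves two members of $I$ in different components. Then the rate (2) is attainable.*

*(c) The rate in (b) is minimax if the missing edges of $\mathcal G$ are exactly those between two disjoint sets $A$ and $B$.*

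Part (a) is the rate of Horowitz, obtained by the usual argument. It shows that independences involving only biomarkers outside the panel, or separating them from the panel, do not improve the rate. By part (b), one missing edge inside the panel gives the root-$n$ rate once $\beta\ge(p-1)/4$. Part (c) shows that this threshold is exact when that edge is the only one missing. For a tree, a panel that is not a clique has $m=1$, so every $\beta>1$ suffices.

## 5 Example

We show that the reference pairs above exist for every graph, weight and direction. Take $f_0^*$ of the form (6) and any unit vector $\omega^*$. For $s>0$, put
$$
f_1^*(t)=\frac{f_0^*(t)e^{s\omega^{*\top}t}}{M(s)},\qquad M(s)=E_0e^{s\omega^{*\top}T},\qquad c^*=\frac1s\log\frac{(1-\pi)M(s)}{\pi}.
$$
This is a logistic model, and $f_1^*$ is again of the form (6). Moreover,
$$
\pi f_1^*-(1-\pi)f_0^*=(1-\pi)f_0^*\{e^{s(\omega^{*\top}t-c^*)}-1\}. \tag{7}
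$$
As $s\to\infty$, we have $M(s)e^{-s\|\omega^*\|_1}\to0$ and $M(s)e^{s\|\omega^*\|_1}\to\infty$. Hence the hyperplane $\mathcal H=\{\omega^{*\top}t=c^*\}$ meets the open cube for large $s$. By (7), $\theta^*=(\omega^*,c^*)$ is then the unique maximizer.

Integrating (7) between $\mathcal H$ and a nearby hyperplane gives
$$
F(\theta^*)-F(\theta^*+\xi)=\frac{(1-\pi)s}{2}\int_{\mathcal H}\{\xi^\top(t,-1)\}^2f_0^*(t)\,d\mathcal H(t)+o(\|\xi\|^2),
$$
where $d\mathcal H$ is surface measure. The quadratic form is positive on the tangent space, so continuity and compactness yield (C2). Suppose that $S$ separates $A$ from $B$ and that $\omega_A^*$ and $\omega_B^*$ are nonzero. The pair is then regular for sufficiently large $L$ and sufficiently small $\kappa$.

Table 1 lists the resulting rates near such a model. For $\beta=2$ and one missing edge inside the panel, root-$n$ estimation is possible with up to nine biomarkers and impossible with ten or more.

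**Table 1.** Minimax rates when $\mathcal G$ has exactly one missing edge.

| $\beta$ | Panel is a clique | Panel contains both ends of the missing edge |
|---|---|---|
| $3/2$ | $n^{-3/8}$ | $n^{-1/2}$ for $p\le7$; $n^{-6/13}$ for $p=8$; $n^{-3/7}$ for $p\ge9$ |
| $2$ | $n^{-2/5}$ | $n^{-1/2}$ for $p\le9$; $n^{-8/17}$ for $p=10$; $n^{-4/9}$ for $p\ge11$ |
| $3$ | $n^{-3/7}$ | $n^{-1/2}$ for $p\le13$; $n^{-12/25}$ for $p=14$; $n^{-6/13}$ for $p\ge15$ |

## 6 Discussion

We have determined the exact gain from one conditional independence when estimating the weighted Youden optimum under (C1)–(C3). It can replace a model linking the two populations as a basis for root-$n$ inference, provided that both independent blocks enter the rule and the conditioning set is small relative to the smoothness.

The results are asymptotic in $n$ with $p$ fixed. Algorithm 1 establishes attainability, and we have not studied its finite-sample performance or adaptation to unknown $\beta$ and $\mathcal G$. For graphs outside Theorem 4(c), the exact rate for a panel that is not a clique remains open. Another open case is an imperfect reference standard. Each observed group is then a mixture of $P_0$ and $P_1$, and the independence used in (4) generally fails within the observed groups.

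## Supplementary material

In Sections S.1–S.3, constants and stochastic orders are uniform over $\mathcal P$. In Sections S.4 and S.5, they may also depend on the reference pair.

### S.1 The gradient of the criterion

For $P\in\mathcal P$, choose $j_A\in A$ and $j_B\in B$ whose coefficients in $\omega_0$ have absolute value at least $\kappa/\sqrt p$. Write $u'$ and $v'$ for $u$ and $v$ with these coordinates removed. Let $\mathcal B\subset\mathbb R^{p+1}$ be the ball of radius $\kappa/(2\sqrt p)$ about $\theta_0$.

**Lemma 1.** *On $\mathcal B$, the Hessian of $F$ is bounded and $\gamma$-Hölder, and (3) holds. The functions $\eta_A$ and $\eta_B$ have bounded Hölder norms in $(x,z)$, vanish for $|x|>C$, and are Lipschitz in $\theta$. Finally, $\nabla F$ vanishes on the positive multiples of $\theta_0$ in $\mathcal B$, and all eigenvalues of $Q_0^\top\nabla^2F(\theta_0)Q_0$ are at most $-2\kappa$.*

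*Proof.* Integrate first in $t_{j_A}$ and differentiate the endpoint of that integral. This gives
$$
g_d(\theta)=\frac1{|\omega_{j_A}|}\int(t,-1)\,a_d(u\mid z)\,du'\,P_d(dv,dz), \tag{S1}
$$
where $t_{j_A}$ is determined by $\omega^\top t=c$. The remaining variables range over a bounded set, and $\omega_{j_A}$ is bounded away from zero. One further differentiation and (C1) give the claim about the Hessian.

Similarly,
$$
\eta_A(x,z)=|\omega_{j_A}|^{-1}\int w_A(u,z)a_d(u\mid z)\,du',
$$
where $t_{j_A}$ is determined by $W_A=x$. This affine substitution has bounded coefficients, which proves the claims about $\eta_A$. The proof for $\eta_B$ is the same. By conditional independence, a component of (S1) equals $E_d\{w_B(V)\eta_A(W_B,Z)\}$, which is (3).

Uniqueness forces $|c_0|\le\sqrt p$, since otherwise $F$ is locally constant at $\theta_0$. Because $F$ is invariant under positive scaling, the positive multiples of $\theta_0$ are unconstrained local maximizers. The eigenvalue bound follows by expanding (C2) along curves in $\Theta$. ∎

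### S.2 The recombined gradient

**Lemma 2.** *For fixed $\theta\in\mathcal B$ and $0<h\le1$,*
$$
\widehat g_d(\theta)-g_d(\theta)=\frac1N\sum_{i=1}^N\varphi_{d,\theta}(T_i)+R,
$$
*where $\varphi_{d,\theta}$ is bounded and has mean zero, and*
$$
E\|R\|^2\le C\left\{h^{4\beta}+\frac{h^{2\beta}}N+\frac{\min(N,h^{-m})}{N^2h}\right\}. \tag{S2}
$$
*If $\Pi$ is replaced by the identity, the same holds with $N$ in place of the minimum.*

*Proof.* Boundedness of (5) follows from Lemma 1. Each of its first two terms has conditional mean $\mu(Z)$, so (5) has mean zero.

Consider one component and condition on $Z_1,\dots,Z_N$. The matrix $\Pi$ is then fixed. By (C1), all $2N$ variables $U_1,\dots,U_N,V_1,\dots,V_N$ are independent. In particular, the terms with $i=j$ in (4) need no separate treatment.

*Conditional mean.* Let $\eta_{Bh}=K_h*\eta_B$, with convolution in $x$. Write $\boldsymbol\eta_A(x)=(\eta_A(x,Z_i))_{i\le N}$, and use the same convention for the other functions. The conditional mean of (4) is
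$$
N^{-1}\int\boldsymbol\eta_A(x)^\top\Pi\,\boldsymbol\eta_{Bh}(x)\,dx.
$$
Taylor approximation in $z$ on each cube gives
$$
\|\boldsymbol\eta_A(x)-\Pi\boldsymbol\eta_A(x)\|+\|\boldsymbol\eta_{Bh}(x)-\Pi\boldsymbol\eta_{Bh}(x)\|\le C\sqrt N h^\beta. \tag{S3}
$$
For an orthogonal projection, $y^\top y'-y^\top\Pi y'=(y-\Pi y)^\top(y'-\Pi y')$. Removing $\Pi$ therefore changes the conditional mean by $O(h^{2\beta})$.

Next, the definition of $K$ and the evenness of $K_0$ give, for every $z$,
$$
\int\eta_A(\eta_B-\eta_{Bh})\,dx=\int(\eta_A-K_{0,h}*\eta_A)(\eta_B-K_{0,h}*\eta_B)\,dx=O(h^{2\beta}).
$$
Thus the conditional mean is $N^{-1}\sum_i\mu(Z_i)+O(h^{2\beta})$.

*Linear terms.* In the conditional Hoeffding decomposition of (4), the term depending only on $U_i$ is the centred version of
$$
N^{-1}w_A(U_i,Z_i)\{\Pi\boldsymbol\eta_{Bh}(W_{A,i})\}_i.
$$
Replace the last factor by $\eta_B(W_{A,i},Z_i)$. The resulting errors are independent and centred, and $W_{A,i}$ has a bounded conditional density. The variance of their sum is therefore at most
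$$
\frac C{N^2}\int\|\Pi\boldsymbol\eta_{Bh}(x)-\boldsymbol\eta_B(x)\|^2dx\le\frac{Ch^{2\beta}}N,
$$
by (S3) and $|\eta_{Bh}-\eta_B|\le Ch^\beta$. The terms depending only on $V_j$ are treated symmetrically. Together with the conditional mean, these terms produce (5).

*Degenerate term.* What remains is $N^{-1}\sum_{i,j}\Pi_{ij}D_{ij}$, where $D_{ij}$ is a function of $(U_i,V_j)$ centred in each argument. The $D_{ij}$ are pairwise uncorrelated. The bounded density of $W_{A,i}$ gives $E(D_{ij}^2\mid Z_1,\dots,Z_N)\le C/h$. Finally,
$$
\sum_{i,j}\Pi_{ij}^2=\operatorname{rank}\Pi\le C\min(N,h^{-m}).
$$
This proves (S2). For the identity matrix, (S3) is trivial and the rank is $N$. ∎

### S.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By (1) and Lemma 2, at each fixed point of $\mathcal B$ the root mean squared error of $\widehat g$ is $O(r_n)$ on the last fold. It is $O(r_n\log n)$ on the other folds. When $m\ge4\beta+1$, we have $(nh_n)^{-1}=h_n^{4\beta}$, so these bounds also hold for the identity matrix. The rest of the argument uses only these error bounds, (C2), the properties of $F$ in Lemma 1, and $r_n\le n^{-1/3}$.

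Halfspaces form a Vapnik–Chervonenkis class. The empirical criterion on fold 1 is therefore uniformly within $O_P\{(\log n/n)^{1/2}\}$ of $F$. By (C2), $\widetilde\theta-\theta_0=O_P(n^{-1/5})$.

Put $\bar\theta=\theta_0/(\widetilde\omega^\top\omega_0)$ and $\bar H=Q^\top\nabla^2F(\bar\theta)Q$. Then $\bar\theta-\widetilde\theta$ lies in the range of $Q$ and is $O_P(n^{-1/5})$. With probability tending to one, $\nabla F(\bar\theta)=0$ and all eigenvalues of $\bar H$ are at most $-\kappa$. Conditioning on fold 1 gives
$$
\widehat H-\bar H=O_P(n^{-\gamma/5}+\tau^{-1}r_n\log n)=O_P(n^{-\gamma/10}).
$$
Since the range of $Q$ approaches that of $Q_0$, we also have $Q\widehat H^{-1}Q^\top=\Gamma+o_P(1)$.

Let $e_l=\theta^{(l)}-\bar\theta$ and $\nu_l=\widehat g(\theta^{(l-1)})-\nabla F(\theta^{(l-1)})$, with $\widehat g$ computed on fold $l+2$. Each $e_l$ lies in the range of $Q$. If $e_{l-1}=O_P(n^{-1/5})$, Taylor expansion about $\bar\theta$ gives
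$$
e_l=-Q\widehat H^{-1}Q^\top\nu_l+O_P(n^{-\gamma/10}\|e_{l-1}\|).
$$
Each fold is independent of the preceding iterate, so the error bounds for $\widehat g$ apply to $\nu_l$. By induction,
$$
e_l=O_P(n^{-1/5-l\gamma/10}+r_n\log n).
$$
At the last step, $J\gamma\ge4$ makes the remainder $o_P(r_n)$.

The map $\theta\mapsto\theta/\|\omega\|$ sends $\bar\theta$ to $\theta_0$, and its derivative at $\theta_0$ is the identity on the tangent space. Therefore
$$
\widehat\theta-\theta_0=-\Gamma\nu_J+o_P(r_n),\qquad \nu_J=O_P(r_n). \tag{S4}
$$
This proves the theorem. ∎

*Proof of Theorem 3.* By Theorem 2, with probability tending to one, the estimates of the zero coefficients are smaller than $\lambda_n$ in absolute value and the others exceed $a\lambda_n$. This proves (a).

If $m<4\beta-1$, the bound (S2) is $o(1/n)$ on the last fold. Also, $\theta^{(J-1)}$ is independent of that fold and converges to $\theta_0$. By Lemma 1, $\varphi_{d,\theta}$ is Lipschitz in $\theta$, uniformly on the cube. A conditional variance calculation therefore lets us replace $\varphi_{d,\theta^{(J-1)}}$ by $\varphi_{d,\theta_0}$ in the sample averages, at a cost of $o_P(n^{-1/2})$. The last fold has $n\{\rho_d+o(1)\}$ patients from group $d$. Part (b) follows from (S4) and the central limit theorem. ∎

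### S.4 Proof of Theorem 1

We first record how the maximizer responds to a perturbation. Stars denote quantities computed under the reference pair.

**Lemma 3.** *Let $P^*$ be regular or of the form (6), and suppose it satisfies (C2) with constant $\kappa^*>\kappa$. Consider pairs $dP_d=e^{\phi_d}dP_d^*$, and let $\Delta=\max_d\|\phi_d\|_{C^1}$. For sufficiently small $\Delta$, they satisfy (C2) with constant $\kappa$. As $\Delta\to0$, uniformly over these pairs, $\theta_0\to\theta^*$ and*
$$
\theta_0-\theta^*=-\Gamma^*\nabla F(\theta^*)+o(\|\nabla F(\theta^*)\|). \tag{S5}
$$

*Proof.* Clearly $F\to F^*$ uniformly. Inserting $e^{\phi_d}$ into (S1) shows that the convergence also holds in $C^2$ near $\theta^*$. For a pair of the form (6), use (S1) with $A=\{1,\dots,p\}$ and the joint density in place of $a_d$.

Put $\bar F(x)=F(\theta^*+Q^*x)$. The chart that sends $x$ to the normalized version of $\theta^*+Q^*x$ has an isometric derivative at zero. Fix $\kappa'\in(\kappa,\kappa^*)$. On a sufficiently small closed ball, this chart has Lipschitz constant at most $(\kappa'/\kappa)^{1/2}$. For small $\Delta$, the eigenvalues of $\nabla^2\bar F$ on that ball are at most $-2\kappa'$.

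The maximizer $x_0$ of $\bar F$ on the ball tends to zero and is therefore interior. Let $\theta_0$ be its image in $\Theta$. Strong concavity gives (C2) on the image of the ball. Outside this image, $\|\theta-\theta^*\|$ is bounded below, and
$$
F(\theta_0)-F(\theta)\ge\kappa^*\|\theta-\theta^*\|^2-o(1)\ge\kappa\|\theta-\theta_0\|^2.
$$
Finally, $0=\nabla\bar F(x_0)=\nabla\bar F(0)+\{\nabla^2\bar F^*(0)+o(1)\}x_0$. Solving for $x_0$ and applying the chart gives (S5). ∎

**Step 1: Locating the perturbation.** The hyperplane $\mathcal H=\{\omega^{*\top}t=c^*\}$ meets the open cube. Otherwise the optimal rule would be almost surely constant, contradicting uniqueness.

Write $\vartheta=e^\top\theta_0$, where $e$ is a coordinate vector. By (C3), $\omega^*$ has at least two nonzero coordinates, so $e$ has a nonzero projection on the tangent space. Hence $\xi=-\Gamma^*e$ is a nonzero tangent vector.

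Put $\Lambda(t)=\xi^\top(t,-1)$. If $\Lambda$ vanished on $\mathcal H$, then $\xi$ would be a multiple of $\theta^*$, which is not tangent. We can thus choose $t^\circ\in\mathcal H$ in the open cube with $\Lambda(t^\circ)\ne0$. Replacing $\vartheta$ by $-\vartheta$ if necessary, assume $\Lambda(t^\circ)>0$.

Evaluate $W_A$ and $W_B$ at $\theta^*$. On $\mathcal H$ they have a common value $x$, and $(x,u',v',z)$ are coordinates on $\mathcal H$. Fix a small closed box about $t^\circ$ in these coordinates on which $\Lambda$, $a_1^*$, $b_1^*$ and $q^*$ are bounded above and away from zero. Let $\chi_A(u')$ and $\chi_B(v')$ be smooth probability densities supported in the corresponding sides of the box. For a singleton block, take the function to be one.

**Step 2: The alternatives.** For small $h$, pack the $(x,z)$ side of the box with disjoint cubes $\mathcal C_k$ of side $h$. Their number is of order $h^{-(m+1)}$.

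Choose a nonzero smooth function $\Psi(x,z)=\psi(x)\psi_S(z)$ with compact support in the open unit cube, where $\psi$ has vanishing moments of orders $0,\dots,\ell+1$. Let $\Psi_k$ be its translate and dilate to $\mathcal C_k$, with unchanged height. For $\sigma_k\in[-1,1]$, put
$$
R_\sigma(x,z)=\delta\sum_k\sigma_k\Psi_k(x,z),\qquad\delta=\delta_0h^\beta.
$$
Leave $P_0^*$ and $q^*$ unchanged, and define $P^{\sigma,\sigma'}$ by
$$
a_1=a_1^*+\chi_A(u')R_\sigma(W_A,z),\qquad b_1=b_1^*+\chi_B(v')R_{\sigma'}(W_B,z).
$$

For small $h$, these are conditional densities, because they are nonnegative and $\int\psi=0$. The bumps have disjoint supports, so the added terms have Hölder norm at most $C\delta_0$ and $C^1$ norm $O(h^{\beta-1})$. The same bounds hold for $\log(a_1/a_1^*)$ and $\log(b_1/b_1^*)$, taken to be zero off the perturbed region.

Fix $\delta_0$ sufficiently small. Regularity and Lemma 3 then show that, for all small $h$, every $P^{\sigma,\sigma'}$ belongs to $\mathcal P_\varepsilon(P^*)$.

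**Step 3: Separation of the targets.** Let $\sigma_k\in\{-1,1\}$ and $\sigma'=\pm\sigma$. In the coordinates of Step 1,
$$
\xi^\top g_1(\theta^*)=\frac1{|\omega^*_{j_A}\omega^*_{j_B}|}\int\Lambda\,a_1b_1q^*\,dx\,du'\,dv'\,dz.
$$
Expand the product $a_1b_1$. In $\xi^\top\nabla F(\theta^*)$, the unperturbed term cancels the healthy contribution, since $\nabla F^*(\theta^*)=0$.

In each of the two linear terms, fix $(u',v',z)$. We are then integrating $R_{\pm\sigma}(\cdot,z)$ against a function with bounded derivatives in $x$. By Taylor's theorem and the vanishing moments, each bump contributes $O(\delta h^{\ell+3})$. There are $O(1/h)$ bumps for each $z$, so these terms are $O(\delta h^{\ell+2})=o(\delta^2)$.

In the product term,
$$
R_\sigma R_{\pm\sigma}=\pm\delta^2\sum_k\Psi_k^2,
$$
which does not depend on $\sigma$. The integral of $\Lambda\chi_A\chi_Bq^*\sum_k\Psi_k^2$ is bounded above and away from zero. The same expansion with any coordinate of $(t,-1)$ in place of $\Lambda$ gives $\nabla F(\theta^*)=O(\delta^2)$. By (S5), there is $\zeta_0>0$ such that, for all small $h$ and all sign vectors $\sigma$,
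$$
\vartheta(P^{\sigma,\sigma})\ge\vartheta(P^*)+\zeta_0\delta^2,\qquad
\vartheta(P^{\sigma,-\sigma})\le\vartheta(P^*)-\zeta_0\delta^2. \tag{S6}
$$

**Step 4: Closeness of the mixtures.** Let $\mathbb M_\pm$ be the law of the diseased sample when the $\sigma_k$ are independent uniform signs and $\sigma'=\pm\sigma$. Let $\mathbb M_0$ be its law when $\sigma'$ is an independent copy of $\sigma$. The healthy sample has the same law in all three cases.

Say that $U_i$ *hits* cube $k$ if $(W_{A,i},Z_i)\in\mathcal C_k$ and $U_i'\in\operatorname{supp}\chi_A$. Define hits by $V_i$ in the same way. Let $N_k$ and $N_k'$ be the two hit counts.

Condition on all $Z_i$ and on which cube, if any, each $U_i$ and each $V_i$ hits. Since $\int\psi=0$, the law of this information does not depend on the signs. Given this information and the signs, all the $U_i$ and $V_i$ remain independent. A variable that hits no cube has a law free of the signs. A variable that hits cube $k$ depends only on $\sigma_k$ or only on $\sigma_k'$, and its density relative to its reference conditional law is $1+O(\delta)$. Each conditional mixture therefore factorizes over $k$.

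Fix $k$. Let $\alpha_\pm$ be the joint densities of the $U_i$ that hit this cube when $\sigma_k=\pm1$. Define $\alpha'_\pm$ for the $V_i$ in the same way. Put $\bar\alpha=(\alpha_++\alpha_-)/2$ and $\dot\alpha=(\alpha_+-\alpha_-)/2$, and similarly for $\alpha'$. The factor for cube $k$ is
$$
\bar\alpha\otimes\bar\alpha'\ \text{ under }\mathbb M_0,\qquad
\bar\alpha\otimes\bar\alpha'\pm\dot\alpha\otimes\dot\alpha'\ \text{ under }\mathbb M_\pm.
$$
The chi-square divergence of the second from the first equals $\int\dot\alpha^2/\bar\alpha\cdot\int\dot\alpha'^2/\bar\alpha'$. Subadditivity of squared Hellinger distance gives
$$
\int\frac{\dot\alpha^2}{\bar\alpha}\le\int(\sqrt{\alpha_+}-\sqrt{\alpha_-})^2\le CN_k\delta^2,
$$
and likewise for $\alpha'$.

Kullback–Leibler divergence is additive over products and is bounded by chi-square divergence. Averaging over the conditioning information yields
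$$
\mathrm{KL}(\mathbb M_\pm\|\mathbb M_0)\le C\delta^4\sum_kE(N_kN_k').
$$
A given $Z_i$ lies in the $z$ side of $\mathcal C_k$ with probability $O(h^m)$. Given $Z_i$, each block hits with probability $O(h)$, independently of the other. Separating hits by the same patient from hits by different patients gives
$$
E(N_kN_k')\le C(nh^{m+2}+n^2h^{2m+2}).
$$
Consequently,
$$
\mathrm{KL}(\mathbb M_\pm\|\mathbb M_0)\le C\delta_0^4\,nh^{4\beta+1}(1+nh^m).
$$
At $h=h_n$, the right side is at most $2C\delta_0^4$ by (1). For small $\delta_0$, Pinsker's inequality and the triangle inequality show that $\mathbb M_+$ and $\mathbb M_-$ are within $1/2$ in total variation.

Any estimator defines a test between these mixtures through the sign of $\widehat\vartheta-\vartheta(P^*)$. The two error probabilities of this test sum to at least $1/2$. By (S6), an error of the test implies an estimation error of at least $\zeta_0\delta_0^2h_n^{2\beta}$. This proves the theorem when $r_n=h_n^{2\beta}$.

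**Step 5: The parametric term.** Now fix one sufficiently small $h$ and one sign vector $\sigma$. The path $P^{\sigma,s\sigma}$, $-1\le s\le1$, lies in $\mathcal P_\varepsilon(P^*)$. By (S6), the targets at its endpoints differ by a constant $\Delta_0>0$.

Divide $[-1,1]$ into $k=\lceil M\sqrt n\rceil$ equal intervals. At the endpoints of some interval, the targets differ by at least $\Delta_0/k$. The corresponding one-observation densities have ratio $1+O(1/k)$, so the divergence between the samples is at most $Cn/k^2\le C/M^2$. For large fixed $M$, the same testing argument gives error at least $\Delta_0/(2k)$ with probability at least $1/4$. This proves the theorem when $r_n=n^{-1/2}$. ∎

### S.5 Proof of Theorem 4

By Lemma 3, for small $\varepsilon$ all members of $\mathcal N_\varepsilon$ satisfy (C2) with a common constant and have maximizers close to $\theta^*$.

*Part (a), upper bound.* The joint densities have uniformly bounded Hölder norms on $\mathbb R^p$. Formula (S1), with $A=\{1,\dots,p\}$, gives the properties of $F$ in Lemma 1. It also shows that $g_d(\omega,\cdot)$ has bounded Hölder norm. Hence the estimator
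$$
N^{-1}\sum_i(T_i,-1)K_h(\omega^\top T_i-c)
$$
of $g_d$ has bias $O(h^\beta)$ and variance $O\{1/(Nh)\}$. Use it in Algorithm 1 with $h=n^{-1/(2\beta+1)}$. Since $h^\beta\le n^{-1/3}$, the proof of Theorem 2 applies with $h^\beta$ in place of $r_n$.

*Part (a), lower bound.* Keep this $h$. Let $\psi_0$ be smooth and compactly supported with $\psi_0(0)=1$, and take $f_0=f_0^*$ and
$$
f_1(t)\propto f_1^*(t)\exp\Big\{\delta_0h^\beta\psi_0\Big(\frac{\omega^{*\top}t-c^*}{h}\Big)\Big\}.
$$
The exponent depends only on the clique $I$, so this pair lies in $\mathcal N_\varepsilon$ for small $\delta_0$. The normalizing constant is $1+O(\delta_0h^{\beta+1})$. The Kullback–Leibler divergence from the reference sample is at most $C\delta_0^2nh^{2\beta+1}=C\delta_0^2$.

The optimal hyperplane meets the open cube, so the density of $\omega^{*\top}T$ at $c^*$ is positive under $P_1^*$. The perturbation multiplies it by $1+\delta_0h^\beta+o(h^\beta)$. Thus $|\partial_cF(\theta^*)|$ has exact order $h^\beta$, while $\nabla F(\theta^*)=O(h^\beta)$. The cutoff direction is tangent to $\Theta$, so (S5) shows that $\|\theta_0-\theta^*\|$ is at least a constant multiple of $h^\beta$. The two-point testing argument completes the proof of (a).

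*Part (b).* Deleting all vertices except two nonadjacent members of $I$ shows that $m\le p-2$. Let $S$ be a smallest separating set. Let $A$ be the component containing one of the separated members of $I$, and let $B$ contain the remaining vertices outside $S$.

Every clique lies in $A\cup S$ or in $B\cup S$, so $U$ and $V$ are independent given $Z$. The conditional density of $U$ is proportional to $e^{\phi(u,z)}\prod_{j\in A}\varrho(t_j)$, where $\phi$ has bounded Hölder norm. Its normalizing function has bounded Hölder norm and is bounded away from zero. The same holds for $V$, which proves (C1). Condition (C3) holds because $\omega_0$ is close to $\omega^*$. Hence $\mathcal N_\varepsilon\subset\mathcal P$ for suitable $L$ and $\kappa$, and Theorem 2 applies.

*Part (c).* Since $I$ is not a clique, it meets both $A$ and $B$. Every vertex outside $A\cup B$ is adjacent to all others, so the smallest separating set is $S=(A\cup B)^c$. The reference pair is regular for suitable $L$ and $\kappa$. Both $A\cup S$ and $B\cup S$ are cliques, so $\mathcal P_\varepsilon(P^*)\subset\mathcal N_\varepsilon$. Theorem 1 gives the matching lower bound. ∎

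## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393.

de Paula, R., Mouriño, H., and Dias Domingues, T. (2026). Parametric ROC analysis and optimal cutoff selection under scale mixtures of skew-normal distributions: a decision-theoretic framework with asymptotic inference. arXiv:2605.07829.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis*, 50:30–40.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360.

Feng, H., Duan, J., Ning, Y., and Zhao, J. (2021). Test of significance for high-dimensional thresholds with application to individualized minimal clinically important difference. arXiv:2108.04306.

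Feng, H., Ning, Y., and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *Annals of Statistics*, 50:2284–2305.

Frees, E. W. (1994). Estimating densities of functions of observations. *Journal of the American Statistical Association*, 89:517–525.

Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Annals of Statistics*, 35:1105–1145.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, 60:505–531.

Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory*, 9:1–18.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18:191–219.

Liu, S., Tian, Q., Wang, C., and Li, P. (2026). Semiparametric joint inference for sensitivity and specificity at the Youden-optimal cut-off. arXiv:2602.23045.

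Ma, S. and Huang, J. (2007). Combining multiple markers for classification using ROC. *Biometrics*, 63:751–757.

Newey, W. K., Hsieh, F., and Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica*, 72:947–962.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Schick, A. and Wefelmeyer, W. (2004). Root n consistent density estimators for sums of independent random variables. *Journal of Nonparametric Statistics*, 16:925–935.

Sun, A., Deng, Z., Zhao, J., Li, H., and Zhou, X.-H. (2025). Biomarkers selection and combination based on the weighted Youden index. arXiv:2509.02090.

Sun, A., Li, Y., and Zhou, X.-H. (2024). Biomarker combination based on the Youden index with and without gold standard. arXiv:2412.17471.
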